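# Entanglement of many-body eigenstates: spectral rigidity and a universal lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a rigid spectrum forces the eigenstates to be highly entangled, provided the rigidity survives Gaussian perturbations acting separately on the two subsystems. The interaction between the subsystems is arbitrary. Let their dimensions be $N_A\le N_B$, put $N=N_AN_B$, and consider an energy window containing a fixed fraction of the levels. Suppose that, under such a perturbation of norm of order $N^{-1/2}$, the unfolded level counting function has polylogarithmic variance. If the unfolding time is polylogarithmic and the norm of the Hamiltonian is at most $N$, both in units set by the window, then the *unperturbed* eigenstates have mean von Neumann and second Rényi entropies $\ln N_A-O(\ln\ln N)$. The strength of the perturbation is optimal up to logarithmic factors. For two coupled random-matrix subsystems with an at most Poissonian form factor, rigidity over $\Lambda$ levels gives entropy at least $\ln\min(\Lambda,N_A)-O(\ln\ln N)$.

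## I. Introduction

Two tests are commonly used to decide whether a many-body Hamiltonian is ergodic. The first asks whether its eigenvalues are as rigid as those of a random matrix. The second asks whether its eigenstates have the entanglement entropy of a random state, which is $\ln N_A-O(1)$ by Page's formula [1]. The tests usually agree in numerical work, although they concern different objects. This raises three questions:

(i) Does rigidity of the spectrum imply Page's law?

(ii) If rigidity extends over only $\Lambda$ levels, how much entanglement does it guarantee?

(iii) Do the answers depend on the interaction?

Shekhar and Shukla [2] proposed that, in multiparametric Gaussian ensembles, the entanglement statistics depend on one parameter, proportional to the parameter that governs the level statistics. They determined the factor of proportionality numerically and asked what lies behind the connection. For weakly coupled chaotic systems, a common parameter for both statistics was found by perturbation theory and numerics [3, 4].

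Other work relates rigidity to the spreading of eigenfunctions in a fixed basis [5–7], and relates that spreading to entanglement for model random states [8, 9]. Spreading alone does not imply entanglement, since a product state can be spread uniformly. Rigorous bounds on eigenstate entanglement have been obtained from special structure, such as translation invariance for small blocks [10] and the rotation invariance of the SYK ensemble [11].

Taken literally, question (i) has a negative answer, because any list of eigenvalues can be assigned to a product basis. The rigidity must be stable in some sense. We show that it suffices to test stability against
$$X=x_A\otimes1+1\otimes x_B,$$
where $x_A$ and $x_B$ are independent Gaussian matrices. This perturbation generates no entanglement on its own.

To state the result, scale the energy window to $[-1,1)$, let it contain a fraction $f$ of the levels of a Hamiltonian $H_0$, and assume $\|H_0\|\le N$. Take $X$ of norm of order $N^{-1/2}$. Let $\Delta$ be the variance of the counting function of $H_0+X$, unfolded at resolution $1/T\le 1$ and integrated over $[-2,2]$. We prove that the eigenstates of $H_0$ in the window satisfy
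$$
\langle R_1\rangle\ge\langle R_2\rangle\ge \ln N_A-2\ln\frac{T+\Delta}{f}-10\ln\ln N-C. \tag{1}
$$
Here $R_1$ and $R_2$ are the von Neumann and second Rényi entropies, and $C$ is an absolute constant. For $L$ spins, polynomial bounds on $T$, $\Delta$ and $1/f$ therefore give Page's law up to $O(\ln L)$, including for the half-system cut. Theorem 3 answers question (ii) for coupled random-matrix subsystems, under an additional bound on the form factor. Neither inequality depends on the interaction.

Probing eigenstates through the sensitivity of levels goes back to Edwards and Thouless [12]. Here the first-order shift of a level has variance proportional to the purity of its eigenstate, so weakly entangled levels move fast. That alone does not prove (1): in Dyson's Brownian motion [13], repulsion keeps the spectrum rigid however long the levels move. We must compare the motion with the repulsion.

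The comparison rests on a duality. Noise on $A$ shifts levels through their reduced states on $A$, but couples them through their reduced states on $B$. When both subsystems are perturbed, the same quantity controls both effects. We exploit this through a self-consistent width operator, which also controls rare, very fast levels. Its equation is modelled on the matrix Dyson equation [14, 15], from which we borrow a positivity argument. We replace the resolvent by a version of its modulus, and this makes the equation stable for every Hamiltonian.

Sections II and III introduce the entropies and the ensemble. Section IV constructs the widths and bounds them by the level fluctuations. Section V relates them to the Schmidt eigenvalues. The main theorems follow in Section VI, and Section VII tests their sharpness. Section VIII gives a summary and open questions.

## II. Definitions: entanglement entropies and level counting

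Let $2\le N_A\le N_B$, $N=N_AN_B$ and $\mathcal L=\ln N$. The letter $C$ denotes absolute constants, which may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

The components of a vector $\varphi\in\mathbb C^{N_A}\otimes\mathbb C^{N_B}$ form an $N_A\times N_B$ state matrix $\hat\varphi$. Its reduced density matrix is $\rho_\varphi=\hat\varphi\hat\varphi^*$, and the eigenvalues of $\rho_\varphi$ are the Schmidt eigenvalues. For a unit vector,
$$
R_1=-\operatorname{tr}\rho_\varphi\ln\rho_\varphi,\qquad R_2=-\ln\operatorname{tr}\rho_\varphi^2,\qquad R_2\le R_1\le\ln N_A .
$$
We write $\|\varphi\|_{(4)}$ for the Schatten 4-norm of $\hat\varphi$. For every vector,
$$\|\varphi\|_{(4)}^2=\|\rho_\varphi\|_2\le\|\varphi\|^2.$$

Let a Hamiltonian $H$ have eigenvalues $E_j$ and any orthonormal eigenbasis $\psi_j$. We choose the origin and unit of energy so that the window of interest is $[-1,1)$. Let $f$ be the fraction of levels in this window, and put
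$$
P(H)=\frac1N\sum_{E_j\in[-1,1)}\|\rho_{\psi_j}\|_2 .
$$
Angle brackets denote the average over eigenstates in the window. For an ensemble they include the ensemble average, with all eigenstates weighted equally, and $f$ and $P$ are replaced by their expectations. Since $\langle e^{-R_2/2}\rangle=P/f$, Jensen's inequality gives
$$
\langle R_1\rangle\ge\langle R_2\rangle\ge2\ln(f/P). \tag{2}
$$

The level counting function is $\mathcal N(E)=\#\{j:E_j\le E\}$. To unfold it, fix an even Schwartz function $k$ whose Fourier transform satisfies $0\le\hat k\le1$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. For $T\ge1$ set
$$k_T(u)=Tk(Tu),\qquad \mathcal N_T=\mathcal N*k_T.$$
The difference $\mathcal N-\mathcal N_T$ retains the fluctuations on energy scales below $1/T$. In applications, $T$ plays the role of the Thouless time.

## III. Hamiltonian and its Gaussian ensemble

Let $\mathcal O$ be the real space of pairs $x=(x_A,x_B)$ of Hermitian matrices on the two subsystems, with norm $|x|^2=\operatorname{tr}x_A^2+\operatorname{tr}x_B^2$. Define a map $\iota$ and its adjoint by
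$$
\iota x=x_A\otimes1+1\otimes x_B,\qquad \iota^*M=(\operatorname{tr}_BM,\operatorname{tr}_AM).
$$
We consider
$$
H=H_0+X,\qquad X=\iota x, \tag{3}
$$
where $x$ has independent centred Gaussian coordinates of variance $a^2$ in an orthonormal basis $(e_\alpha)$ of $\mathcal O$. Thus $x_A$ and $x_B$ are independent GUE matrices, and $\mathbb E\|X\|\le Ca\sqrt{N_B}$. If $H_0$ is real, we may instead let $\mathcal O$ consist of real symmetric pairs, which gives GOE matrices. All statements cover both cases.

Unless stated otherwise, $H_0$ is deterministic and expectations refer to $X$. There are two main examples.

**(i) A weakly perturbed spin system.** Here $H_0$ is any Hamiltonian of $L$ spins, for instance one sample of the random-field Heisenberg model or the quantum random energy model studied in [2]. We take $a=\sqrt{N_A}/N$, so that $\|X\|$ is of order $2^{-L/2}$ for every cut.

**(ii) Two coupled chaotic systems.** Here $H=H_A\otimes1+1\otimes H_B+V$. The matrices $H_A,H_B$ are independent GUE or GOE matrices whose coordinates have variance at least $1/N_B$. The interaction $V$ is independent of them and otherwise arbitrary, but real in the GOE case. Splitting off Gaussian components gives (3) with $a^2=1/N_B$ and a random $H_0$ independent of $X$.

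Our measure of rigidity is
$$
\Delta=\int_{-2}^2\operatorname{Var}\big(\mathcal N(E)-\mathcal N_T(E)\big)\,dE, \tag{4}
$$
where the counting functions are those of $H$. Let $\mathcal K(t)=\operatorname{Var}\operatorname{tr}e^{itH}\le N^2$ be the connected form factor. Plancherel's theorem gives
$$\Delta\le\frac1\pi\int_T^\infty\frac{\mathcal K(t)}{t^2}\,dt .$$
A random-matrix ramp, meaning $\mathcal K(t)\le\kappa t$ for $t\ge T$ with $\kappa\ge1$, therefore implies $\Delta\le C\kappa\mathcal L$.

We also need the auxiliary quantity
$$
Q=NN_B+\int_{\mathbb R}\mathbb E\,|\iota^*k_T(H-E)|^2\,dE .
$$
Since $|\iota^*M|^2\le2N_B\|M\|_2^2$, it always satisfies
$$
Q\le CNN_BT. \tag{5}
$$

The duality between the subsystems is the inequality
$$
\sum_\alpha(\iota e_\alpha)M(\iota e_\alpha)\le\iota\iota^*M\qquad(M\ge0). \tag{6}
$$
In the complex case this is an equality. The basis elements on $A$ contribute $1\otimes\operatorname{tr}_AM$, and those on $B$ contribute $\operatorname{tr}_BM\otimes1$. In the real case some of these nonnegative summands are omitted.

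We use two standard Gaussian estimates.

First, let $F:\mathcal O\to\mathbb R$ and $y:\mathcal O\to\mathcal O$ be bounded $C^1$ maps with bounded derivatives. The divergence $\delta=a^{-2}x\cdot y-\operatorname{div}y$ satisfies [16, Sec. 1.3]
$$
\mathbb E[F\delta]=\mathbb E[y\cdot\nabla F],\qquad \mathbb E\delta^2=a^{-2}\mathbb E|y|^2+\mathbb E\operatorname{tr}\big[(Dy)^2\big].
$$
Applying this to $F-\mathbb EF$ gives
$$
\big(\mathbb E[y\cdot\nabla F]\big)^2\le\operatorname{Var}F\,\Big(a^{-2}\mathbb E|y|^2+\mathbb E\|Dy\|_2^2\Big). \tag{7}
$$

Second, for Hermitian $N\times N$ matrices $M_\alpha$ and independent standard Gaussians $g_\alpha$, the matrix Gaussian series bound [17] states that
$$
\mathbb P\Big(\Big\|\sum_\alpha g_\alpha M_\alpha\Big\|\ge s\Big)\le2N\exp\Big(-\frac{s^2}{2\|\sum_\alpha M_\alpha^2\|}\Big). \tag{8}
$$

## IV. Variation of system parameters: response of the level widths

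### A. A broadened density operator

Let $\tau(h)=(1+h^2)^{-1/2}$. For Hermitian $K$ and $Y>0$ define
$$
G(K,Y)=Y^{-1/2}\,\tau\big(Y^{-1/2}KY^{-1/2}\big)\,Y^{-1/2}.
$$
We will take $K=H-E$ and regard $Y$ as an operator of level widths. A scalar width gives $G(K,\eta)=(K^2+\eta^2)^{-1/2}$, the modulus of the resolvent.

From $\tau(h)=\frac2\pi\int_0^\infty(h^2+1+s^2)^{-1}ds$ we obtain
$$
G(K,Y)=\frac2\pi\int_0^\infty\operatorname{Im}(K-ivY)^{-1}\,\frac{ds}{v},\qquad v=\sqrt{1+s^2}, \tag{9}
$$
where $\operatorname{Im}M=(M-M^*)/2i$.

Choose an invertible $\Phi$ with $\Phi^*Y\Phi=1$ and $\Phi^*K\Phi=\operatorname{diag}(h_i)$, taking $\Phi$ real in the real case. Put $\tau_i=\tau(h_i)$ and $Z=\Phi\operatorname{diag}(\sqrt{\tau_i})$. Then
$$
G=ZZ^*,\qquad Z^*YZ=\operatorname{diag}(\tau_i)\le1. \tag{10}
$$

Let $\zeta(h)=h\tau(h)$. For a function $u$, write $u^{[1]}_{ij}=(u(h_i)-u(h_j))/(h_i-h_j)$, with the derivative at coinciding points. The symbol $\circ$ denotes the entrywise product.

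**Lemma 1.** *The differential of $G$ is*
$$
dG=\Phi\Big[\tau^{[1]}\circ(\Phi^*dK\,\Phi)-\zeta^{[1]}\circ(\Phi^*dY\,\Phi)\Big]\Phi^*. \tag{11}
$$
*Moreover $|\tau^{[1]}_{ij}|\le\tau_i\tau_j$ and $\zeta^{[1]}_{ij}\ge0$. For all $Y,Y'>0$,*
$$
\operatorname{tr}\big[(Y-Y')\big(G(K,Y)-G(K,Y')\big)\big]\le0. \tag{12}
$$

*Proof.* Put $r_i=(h_i-iv)^{-1}$. The differential of $(K-ivY)^{-1}$ is $\Phi M\Phi^*$, where
$$M_{ij}=-r_ir_j\big(\Phi^*(dK-iv\,dY)\Phi\big)_{ij}.$$
The divided difference of $(h-iv)^{-1}$ is $-r_ir_j$, and that of $h(h-iv)^{-1}$ is $-ivr_ir_j$. Taking imaginary parts and integrating as in (9) gives (11).

The function $1/\tau$ is 1-Lipschitz, which gives the bound on $\tau^{[1]}$. The function $\zeta$ is increasing, so $\zeta^{[1]}_{ij}\ge0$. At fixed $K$ we therefore have
$$\operatorname{tr}(dY\,dG)=-\sum_{i,j}\zeta^{[1]}_{ij}\,|(\Phi^*dY\,\Phi)_{ij}|^2\le0.$$
Integration along the segment from $Y'$ to $Y$ gives (12). ∎

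### B. Self-consistent widths

Fix $\eta,\ell>0$. We determine $y\in\mathcal O$ and a number $m$ by
$$
y=\ell\,\iota^*G(K,\eta+\iota y),\qquad m=\frac{|y|^2}{\ell}=\operatorname{tr}\big[(\iota y)\,G(K,\eta+\iota y)\big]. \tag{13}
$$
Informally, $\iota y$ is the broadening caused by noise of variance $\ell$, and $m$ counts the levels whose broadening reaches $E$.

**Lemma 2.** *Equation (13) has exactly one solution with $y_A,y_B\ge0$. It is a bounded smooth function of $K$, and*
$$
m\le\operatorname{tr}\big[(\iota y)(K^2+\eta^2)^{-1/2}\big]. \tag{14}
$$
*Take $Z$ from (10) at $Y=\eta+\iota y$, and define $\Theta x=Z^*(\iota x)Z$. As a map from $\mathcal O$ to matrices with the Hilbert–Schmidt norm, $\Theta$ satisfies*
$$
\ell\|\Theta\|^2\le1,\qquad\ell\|\Theta\|_2^2\le m. \tag{15}
$$
*For $K=H_0+\iota x-E$, the derivative of $y$ with respect to $x$ satisfies*
$$
\|Dy\|_2^2\le m. \tag{16}
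$$

*Proof.* For nonnegative $y$ we have $0<G\le1/\eta$. The right side of the first equation in (13) therefore maps the compact convex set
$$\{0\le y_A\le\ell N_B/\eta,\ \ 0\le y_B\le\ell N_A/\eta\}$$
continuously into itself. Brouwer's theorem gives a solution, and it is positive definite. If $y$ and $y'$ are two solutions, (12) gives $|y-y'|^2\le0$. Inequality (14) is (12) with $Y=\eta+\iota y$ and $Y'=\eta$.

The map
$$\ell\,\Theta\Theta^*:M\longmapsto\ell\,Z^*\big(\iota\iota^*(ZMZ^*)\big)Z$$
preserves positivity. By (10) and (13), it sends the identity to $Z^*(\iota y)Z\le1$. It thus preserves the set $\{-1\le M\le1\}$, so its eigenvalues are at most one. It is also self-adjoint, which proves the first bound in (15). This is the argument used for the saturated self-energy operator in [15].

The second bound follows from the duality (6):
$$
\ell\|\Theta\|_2^2=\ell\sum_\alpha\operatorname{tr}\big[G(\iota e_\alpha)G(\iota e_\alpha)\big]\le\ell\,|\iota^*G|^2=m .
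$$

Finally, differentiate (13) using (11). The result is
$$
(1+\ell\mathcal P)\,dy=\ell\,\Theta^*\mathcal C\,\Theta\,dx .
$$
Here $\mathcal P$ is the nonnegative symmetric operator on $\mathcal O$ with quadratic form $\sum_{ij}\zeta^{[1]}_{ij}|(\Phi^*(\iota\,dy)\Phi)_{ij}|^2$. The operator $\mathcal C$ is entrywise multiplication by $\tau^{[1]}_{ij}/(\tau_i\tau_j)$, so it is a Hilbert–Schmidt contraction.

Since $\|(1+\ell\mathcal P)^{-1}\|\le1$, the implicit function theorem gives smoothness in $K$, and
$$\|Dy\|_2\le\ell\|\Theta\|\,\|\Theta\|_2\le\sqrt m .\qquad∎$$

The important feature of (16) is that its right side is $m$ itself. No higher moment of the reduced density matrices appears, so rare states need no separate estimate.

### C. Rigidity bounds the widths

Write $m_\eta(H,E)$ for the value of $m$ at $K=H-E$.

**Lemma 3.** *For $\ell>0$ and $1/(2N)\le\eta\le1$,*
$$
\int_{-1}^1\mathbb E\,m_\eta(H,E)\,dE\le C\mathcal L^2\Big[\Big(1+\frac{\ell}{a^2}\Big)\Delta+\ell Q\Big]. \tag{17}
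$$

*Proof.* Let $g(u)=\big((u^2+\eta^2)^{-1/2}-1\big)_+$. This function is continuous and supported in $[-1,1]$, and $\|g\|_{L^1}\le C\mathcal L$. Since $\iota y\ge0$, inequality (14) gives
$$
m\le y\cdot\iota^*g(H-E)+y\cdot\iota^*1 .
$$
Define
$$
F_E=-\int g(E'-E)\big(\mathcal N(E')-\mathcal N_T(E')\big)\,dE',\qquad
w_E=\int g(E'-E)\,\iota^*k_T(H-E')\,dE'.
$$
The variable $F_E$ has the form $\operatorname{tr}u(H)$ for a bounded $C^1$ function $u$ with bounded derivative. The formula $\nabla\operatorname{tr}u(H)=\iota^*u'(H)$ shows that
$$\iota^*g(H-E)=\nabla F_E+w_E .$$

Apply (7) and (16) to the gradient term, and the Cauchy–Schwarz inequality to the other two terms. Since $|y|^2=\ell m$ and $|\iota^*1|^2\le2NN_B$,
$$
\mathbb Em\le\sqrt{\mathbb Em}\,\Big[\sqrt{(1+\ell/a^2)\operatorname{Var}F_E}+\sqrt{\ell\,\mathbb E|w_E|^2}+\sqrt{2\ell NN_B}\Big].
$$
Divide by $\sqrt{\mathbb Em}$, square, and integrate over $E\in[-1,1]$. Young's convolution inequality gives
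$$
\int_{-1}^1\operatorname{Var}F_E\,dE\le\|g\|_{L^1}^2\Delta,\qquad\int_{-1}^1\mathbb E|w_E|^2\,dE\le\|g\|_{L^1}^2Q,
$$
and (17) follows. ∎

## V. Schmidt eigenvalues and the level widths

### A. From widths to individual eigenstates

The next estimate is deterministic. Put $n=\lceil\log_2N\rceil$ and $\eta_p=2^{-p}$ for $0\le p\le n$.

**Lemma 4.** *For any Hamiltonian $H$ and $0<\ell\le1$,*
$$
NP(H)\le\frac{C\mathcal L}{\sqrt\ell}\Big(1+\sum_{p=0}^nM_p\Big),\qquad M_p=\int_{-1}^1m_{\eta_p}(H,E)\,dE. \tag{18}
$$

*Proof.* We first show that, apart from a subspace of dimension $O(m)$, a narrow spectral subspace consists entirely of highly entangled vectors.

Let $I\subset[-1,1)$ be a half-open dyadic interval of length $\eta=\eta_p$, and let $\Pi_I$ be its spectral projection. Choose $E\in I$ at which $m=m_\eta(H,E)$ is at most its mean over $I$. Let $y$, $Y$ and $G$ be the corresponding objects in (13).

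The inequality $\sqrt{1+h^2}\le1+h^2/2$ gives
$$
G^{-1}\le Y+\tfrac12KY^{-1}K\le Y+\frac{K^2}{2\eta}.
$$
On the range of $\Pi_I$ we therefore have $\Pi_IG^{-1}\Pi_I\le V+3\eta/2$, where $V=\Pi_I(\iota y)\Pi_I$.

Take inverses of compressions on this range and extend them by zero. Then $G\ge(\Pi_IG^{-1}\Pi_I)^{-1}$, because $G^{-1/2}(\Pi_IG^{-1}\Pi_I)^{-1}G^{-1/2}$ is an orthogonal projection. Hence
$$
G\ge(V+3\eta/2)^{-1}\Pi_I. \tag{19}
$$

Let $\Pi_I'$ be the spectral projection of $V$ onto $(\eta/2,\infty)$. By (13) and (19),
$$
m\ge\operatorname{tr}\frac{V}{V+3\eta/2}\ge\frac14\operatorname{rank}\Pi_I'. \tag{20}
$$

Now let $\varphi$ be a unit vector in the range of $\Pi_I-\Pi_I'$. Then (19) gives $G\ge\varphi\varphi^*/(2\eta)$. The two reduced density matrices of $\varphi$ have equal purity, so
$$
\frac\eta2\ge\varphi^*(\iota y)\varphi=\ell\,\iota^*(\varphi\varphi^*)\cdot\iota^*G\ge\frac\ell\eta\operatorname{tr}\rho_\varphi^2 .
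$$
By homogeneity, every vector in this range satisfies
$$
\|\varphi\|_{(4)}^2\le\frac{\eta}{\sqrt\ell}\,\|\varphi\|^2. \tag{21}
$$

We next treat the exceptional subspaces by passing to larger intervals. Let $B_p$ be the sum of the projections $\Pi_I'$ over all intervals of length $\eta_p$. By (20), $\operatorname{rank}B_p\le4M_p/\eta_p$. For each eigenstate in the window define
$$
\varphi_{j,n+1}=\psi_j,\qquad\varphi_{j,p}=B_p\varphi_{j,p+1}\quad(p=n,\dots,0).
$$
The product $B_p\cdots B_n$ is a contraction of rank at most $\operatorname{rank}B_p$, and the $\psi_j$ are orthonormal. Thus
$$
\sum_j\|\varphi_{j,p}\|^2\le4M_p/\eta_p .
$$

The dyadic intervals are nested. If $I$ is the interval of length $\eta_p$ containing $E_j$, it follows that
$$\varphi_{j,p+1}-\varphi_{j,p}=(\Pi_I-\Pi_I')\varphi_{j,p+1}.$$
Using (21) and $N\eta_n\le1$, we find
$$
\sum_j\|\varphi_{j,p+1}-\varphi_{j,p}\|_{(4)}^2\le
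\begin{cases}8M_{p+1}/\sqrt\ell,&p<n,\\ 1/\sqrt\ell,&p=n.\end{cases}
$$
The last remainder satisfies $\sum_j\|\varphi_{j,0}\|_{(4)}^2\le4M_0\le4M_0/\sqrt\ell$.

Each $\psi_j$ is the sum of these $n+2$ pieces. The triangle inequality for $\|\cdot\|_{(4)}$, followed by the Cauchy–Schwarz inequality, proves (18). ∎

### B. Removing the perturbation

Lemma 3 concerns the perturbed Hamiltonian. If the broadening exceeds the perturbation by a logarithmic factor, the bound passes to $H_0$.

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. If $\|H_0\|\le N$, $|E|\le1$, $1/(2N)\le\eta\le1$ and $\ell\ge C_0\mathcal L^2a^2$, then*
$$
m_\eta(H_0,E)\le8\,\mathbb E\,m_\eta(H,E).
$$

*Proof.* Let $y_0$, $m_0$, $Y=\eta+\iota y_0$, $Z$, $h_i$ and $\Theta$ be the objects associated with $K=H_0-E$. They do not depend on $X$. Put $\xi=Z^*XZ=\Theta x$. By (6), (10) and (15),
$$
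a^2\sum_\alpha(\Theta e_\alpha)^2\le\frac{a^2}{\ell}Z^*(\iota y_0)Z\le\frac{a^2}{\ell},\qquad\mathbb E\|\xi\|_2^2\le\frac{a^2m_0}{\ell}.
$$
For large $C_0$, inequality (8) and Markov's inequality show that
$$
\|\xi\|\le\tfrac12,\qquad\|\xi\|_2\le2a\sqrt{m_0/\ell} \tag{22}
$$
with probability at least $1/2$. We work on this event.

For $v\ge1$ let $D_v=\operatorname{diag}\big([\tau_i(h_i-iv)]^{-1}\big)$. Since $|h_i|\le\|K\|/\eta\le CN^2$, we have $\|D_v\|\le\min(1,CN^2/v)$. Also
$$
(K-ivY)^{-1}=ZD_vZ^*,\qquad(K+X-ivY)^{-1}=Z(1+D_v\xi)^{-1}D_vZ^* .
$$
The two middle factors differ by at most $2\|D_v\|^2\|\xi\|_2$ in Hilbert–Schmidt norm. Integration in (9) gives
$$
G(K+X,Y)-G(K,Y)=Z\Xi Z^*,\qquad\|\Xi\|_2\le C\mathcal L\|\xi\|_2 .
$$

Let $y_1$ solve (13) for $K+X$. Then
$$
y_1-y_0=\ell\,\iota^*\big[G(K+X,\eta+\iota y_1)-G(K+X,Y)\big]+\ell\,\Theta^*\Xi .
$$
By (12), the first term has nonpositive inner product with $y_1-y_0$. Using (15) and (22), we obtain
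$$
|y_1-y_0|\le\sqrt\ell\,\|\Xi\|_2\le\frac{C\mathcal La}{\sqrt\ell}\,|y_0|\le\tfrac12|y_0|
$$
for large $C_0$. Thus $m_\eta(H,E)\ge m_0/4$ with probability at least $1/2$. ∎

## VI. Spectral formulation of the entanglement measures

### A. The general inequality

**Theorem 1.** *Consider the ensemble (3), with any $a>0$ and $T\ge1$.*

*(a) For every $H_0$ and every $0<b\le a$,*
$$
\mathbb E\,P(H)\le C\mathcal L^4\Big(\frac{1+\Delta}{bN}+\frac{bQ}{N}\Big). \tag{23}
$$

*(b) If $\|H_0\|\le N$, then*
$$
P(H_0)\le C\mathcal L^5\Big(\frac{1+\Delta}{aN}+\frac{aQ}{N}\Big). \tag{24}
$$

*Proof.* For (a), take $\ell=b^2$ and insert (17) into the expectation of (18). For (b), take $\ell=C_0\mathcal L^2a^2$, apply (18) to $H_0$, and use Lemma 5 followed by (17).

Lemma 4 requires $\ell\le1$. If $\ell>1$, both bounds are trivial, since $P\le1$ and $Q\ge N$. ∎

Part (a) also holds for a random $H_0$ independent of $X$, with $\Delta$ and $Q$ computed in the full ensemble. To see this, apply (23) to each realization and use that the mean conditional variance is at most the total variance.

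### B. Page's law

**Theorem 2.** *Let $\|H_0\|\le N$, and let a fraction $f>0$ of the levels of $H_0$ lie in $[-1,1)$. Take $a=\sqrt{N_A}/N$ and any $T\ge1$. Put*
$$
\mathcal D=2\ln\frac{T+\Delta}{f}+10\ln\ln N+C
$$
*with a sufficiently large absolute constant $C$. Then the eigenstates of $H_0$ in the window satisfy*
$$
\ln N_A\ge\langle R_1\rangle\ge\langle R_2\rangle\ge\ln N_A-\mathcal D .
$$
*For every $s>0$, the fraction of these eigenstates with $R_2\le\ln N_A-\mathcal D-s$ is at most $e^{-s/2}$.*

*Proof.* Equations (5) and (24) give $P(H_0)\le C\mathcal L^5(T+\Delta)/\sqrt{N_A}$. The bound on the means follows from (2). The tail bound is Markov's inequality for $e^{-R_2/2}$. ∎

This proves (1). The tail bound also shows that the variances of $R_1$ and $R_2$ over the window are at most $C(1+\mathcal D^2)$.

For $L$ spins, the deficit is $o(L)$ whenever $T$, $\Delta$ and $1/f$ are $e^{o(L)}$. Conversely, suppose that $T$ and $1/f$ are $e^{o(L)}$ and that the mean deficit is proportional to $L$. Then a perturbation of norm of order $2^{-L/2}$ necessarily produces exponentially large level fluctuations. Both statements apply to each disorder sample separately.

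### C. Rigidity over a finite number of levels

Theorem 2 loses its force when $T$ is a large power of $N$. For coupled chaotic subsystems we can go further, because the form factor gives a better bound on $Q$ than (5).

**Lemma 6.** *For deterministic $H_0$ in (3),*
$$
a^2t^2\,\mathbb E|\iota^*e^{itH}|^2\le C\,\mathcal K(t)\Big[\ln\frac{eN^2}{\mathcal K(t)}+a\sqrt{N_B}\,|t|+a^2t^2\Big]. \tag{25}
$$
*Here $|\cdot|$ is extended to non-Hermitian pairs by the Hilbert–Schmidt norm, and the right side is zero when $\mathcal K(t)=0$.*

*Proof.* Expand $F(x)=\operatorname{tr}e^{it(H_0+\iota x)}$ into its Hermite components $F_q$ of degree $q$, and put $c_q=\mathbb E|F_q|^2$. Then
$$\mathcal K(t)=\sum_{q\ge1}c_q,$$
and the left side of (25) equals $a^2\mathbb E|\nabla F|^2=\sum_qqc_q$.

The function $F$ is entire, with $|F(x+ix')|\le Ne^{|t|\|\iota x'\|}$. Let $x'$ be an independent copy of $x$. By Mehler's formula [16, Sec. 1.4], for $0<r<1$ the function $\mathbb E_{x'}F(rx+\sqrt{1-r^2}\,x')$ has Hermite components $r^qF_q$. The expression is even in the square root, so each Hermite coefficient is entire in $r$. The statement therefore extends to $r=\sqrt2$, and Parseval's identity gives
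$$
\sum_q2^qc_q\le N^2\big(\mathbb Ee^{|t|\|X\|}\big)^2\le N^2\exp\big(Ca\sqrt{N_B}\,|t|+2a^2t^2\big).
$$
The last step is Gaussian concentration for the $\sqrt2$-Lipschitz function $x\mapsto\|\iota x\|$. Jensen's inequality for the probability weights $c_q/\mathcal K(t)$, $q\ge1$, now gives (25). ∎

**Theorem 3.** *Let $a^2=1/N_B$, and let $H_0$ be any random Hamiltonian independent of $X$. This includes example (ii) with an arbitrary interaction. Compute $f$, $\Delta$ and $\mathcal K$ in the full ensemble, and assume $f>0$. Suppose that $1\le T\le N$, $1\le\kappa\le N$, and*
$$
\mathcal K(t)\le\kappa N\qquad(1\le t\le2T).
$$
*Then, with $\Lambda=N/T$, the eigenstates of $H$ in the window satisfy*
$$
\langle R_1\rangle\ge\langle R_2\rangle\ge\ln\min(\Lambda,N_A)-\ln\frac{\kappa(1+\Delta)}{f^2}-9\ln\ln N-C. \tag{26}
$$

*Proof.* Apply (25) conditionally on $H_0$. The function $u\mapsto u\ln(eN^2/u)$ is increasing and concave on $[0,N^2]$. Averaging over $H_0$ therefore gives
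$$
\mathbb E|\iota^*e^{itH}|^2\le C\kappa N\Big(1+\frac{N_B}{|t|}+\frac{N_B\mathcal L}{t^2}\Big)\qquad(1\le|t|\le2T).
$$
For $|t|\le1$ we use the trivial bound $2NN_B$. By Plancherel's theorem,
$$
Q\le NN_B+\frac1{2\pi}\int_{-2T}^{2T}\mathbb E|\iota^*e^{itH}|^2\,dt\le\bar Q,\qquad \bar Q=\frac{C\kappa\mathcal LN^2}{\min(\Lambda,N_A)} .
$$

If $1+\Delta>N$, then (26) is trivial. Otherwise $b=\sqrt{(1+\Delta)/\bar Q}$ satisfies $b\le a$, because $\bar Q\ge NN_B$. With this choice, (23) becomes
$$
\mathbb EP(H)\le C\mathcal L^{9/2}\sqrt{\frac{\kappa(1+\Delta)}{\min(\Lambda,N_A)}},
$$
and (2) completes the proof. ∎

Independent levels have $\mathcal K\le N$, so for bounded $\kappa$ the assumption only excludes fluctuations much larger than Poissonian ones. When $f$ is of order one, $\Lambda$ is comparable to the number of levels in an interval of length $1/T$.

Suppose that the spectrum is rigid on that scale, so that $\Delta$ is polylogarithmic, and that $\kappa$ and $1/f$ are polylogarithmic too. Then (26) reads
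$$\langle R_2\rangle\ge\ln\min(\Lambda,N_A)-O(\ln\ln N).$$
The leading term is the entropy found for model random states supported on $\Lambda$ basis vectors [8].

## VII. Sharpness of the bound

The following converse shows that the perturbation in Theorem 2 has the right strength.

**Proposition 4.** *Suppose that the eigenvalues of $H_0$ are at mutual distance at least $1/N$, and that every Schmidt eigenvalue of every eigenstate is at most $1/d$. If $a\le\sqrt d/N$, then $\Delta\le C\mathcal L^4$ for every $T\ge1$.*

*Proof.* Fix a real $E$. Put $K=H_0-E$, $\eta=C_1\mathcal L^2/N$ and $G=(K^2+\eta^2)^{-1/2}$, where $C_1$ is a large absolute constant.

The spacing assumption gives $\operatorname{tr}G\le CN\mathcal L$. The assumption on the eigenstates gives $\iota\iota^*G\le2\operatorname{tr}G/d$. By (6),
$$
a^2\sum_\alpha\big(G^{1/2}(\iota e_\alpha)G^{1/2}\big)^2\le\frac{2a^2\operatorname{tr}G}{d\,\eta}\le\frac{C}{C_1\mathcal L}.
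$$
By (8), outside an event of probability at most $N^{-2}$ we then have
$$\pm X\le\tfrac12(K^2+\eta^2)^{1/2}.$$
When this holds, the min–max principle shows that the counting functions of $H$ and $H_0$ at $E$ differ by at most the number of levels of $H_0$ within $\eta$ of $E$. That number is at most $C\mathcal L^2$.

Hence $\operatorname{Var}\mathcal N(E)\le C\mathcal L^4$ uniformly in $E$. Since $\|k_T\|_{L^1}=\|k\|_{L^1}$, the same bound holds for $\mathcal N-\mathcal N_T$. ∎

For a spin system, let $d\le N_A$ be any power of two. Products of $\log_2d$ Bell pairs across the cut with basis states of the other spins form an orthonormal basis in which $R_1=R_2=\ln d$. Assign to this basis equally spaced levels filling $[-1,1)$, and take $T=1$ and $a=\sqrt d/N$.

The left side of (24) is then $d^{-1/2}$. By Proposition 4 and (5), the right side is at most $C\mathcal L^9d^{-1/2}$. Thus (24) is sharp up to logarithmic factors throughout the range from product states to maximally entangled states. The same examples show that Theorem 2 becomes false for the half-system cut if its perturbation is weakened by any fixed power of $N$.

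## VIII. Conclusion

We have bounded eigenstate entanglement from below by level fluctuations, with constants independent of the interaction. Under the assumptions of Theorem 2, rigidity that survives a non-entangling perturbation of norm of order $N^{-1/2}$ forces Page's law for the unperturbed eigenstates. For coupled random-matrix subsystems with an at most Poissonian form factor, the number of levels over which the spectrum is rigid gives a single-parameter lower bound on the entropy. This is a rigorous, one-sided form of the connection proposed in [2].

Several questions remain open. We have not proved rigidity for the random-field Heisenberg model or the quantum random energy model. For these systems, Theorem 2 reduces Page's law to a statement about eigenvalues alone. Our bounds give the full Page slope only in windows containing $N^{1-o(1)}$ levels, and a finite-temperature version would have to replace $\ln N_A$ by the thermodynamic entropy. Finally, the $O(\ln\ln N)$ error does not resolve the constant term in Page's formula, and we have not shown that one parameter determines the whole distribution of the entropy.
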